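\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathsf{F}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\softoh}[1]{\tilde{O}(#1)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{LU factorization with errors and a missing factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given both factors of an LU factorization of an $n\times n$ matrix with
generic rank profile, $n$ errors can be corrected in softly quadratic time.
We show that if only $U$ is given, then randomized algebraic algorithms over
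an infinite field need $\Omega(n^\omega)$ multiplications to correct its
diagonal, even when all its other entries are known to be right. Suppose next
that some entries of $L$ are supplied, but that each row with a doubtful pivot
still lacks $\Omega(n)$ of them. Then the cost is that of an
$n\times n\times\mu$ matrix product, up to a factor $n^{o(1)}$, where $\mu$ is
the minrank of the pattern of supplied entries. This determines the trade-off
between the number of entries of $L$ that are sent and the time needed to
correct the pivots. For algorithms that remain valid over the dual numbers,
the lower bounds hold, up to a logarithmic factor, already for detecting one
wrong pivot.
\end{abstract}

\section{Introduction}

An almost correct answer to a linear algebra problem is often nearly as useful
as a correct one. A matrix product can be verified in quadratic
time~\cite{Fre79}, and $k$ wrong entries in it can be repaired in time
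$\softoh{n^2+kn}$~\cite{GLLPT17,Roc18}. Dumas, van der Hoeven, Pernet and
Roche~\cite{DHPR19} obtained the same bound for a factorization $A=LU$ with
$k$ errors spread over the two factors, and a better one for large $k$.

Their algorithm uses each factor to repair the other. We ask whether this is
necessary: \emph{can $U$ be corrected without $L$, and if not, how much of $L$
is needed?} The question arises in at least two situations.

\paragraph{Only one factor is wanted}
A client who outsources an elimination to get an echelon form or the leading
principal minors has no use for the multipliers. Sending them doubles the size
of the answer.

\paragraph{Part of a factor is lost}
When nodes of a distributed computation fail, a fixed proportion of $L$ may
disappear. Treating the lost entries as errors takes as long as starting
again. One would like to know which losses still allow $U$ to be repaired
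cheaply.

\subsection{Our setting}\label{sec:setting}

The matrix $A\in\F^{n\times n}$ is invertible and has generic rank profile
(GRP), so that $A=LU$ for a unique unit lower triangular $L$ and upper
triangular $U$. The entries $U_{jj}$ are the \emph{pivots}. As
in~\cite{DHPR19}, calligraphic letters denote matrices that may contain
errors.

A \emph{pattern} is a set $P$ of positions $(i,j)$ with $i>j$. These positions
are \emph{revealed}, and the other positions below the diagonal are
\emph{hidden}. We write $L_P$ for the list of revealed entries of $L$. For a
nonempty set $S\subseteq\{1,\dots,n\}$, the \emph{pivot recovery problem}
$(P,S)$ is the following:
\begin{quote}
given $A$, $L_P$, and all entries of $U$ except the pivots $U_{jj}$ with
$j\in S$, compute these pivots.
\end{quote}
This is a very mild case of error correction. There are at most $n$ errors,
their possible locations are known, and the supplied part of $L$ is exact. A
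lower bound for it therefore applies to the general problem.

We say that a matrix $W\in\F^{S\times S}$ \emph{fits} $P$ if all its diagonal
entries are nonzero and $W_{ij}=0$ at every hidden position. The entries above
the diagonal are unconstrained. We put
\[
  \mu(P,S)=\min\{\operatorname{rank}W : W\in\F^{S\times S}\text{ fits }P\}.
\]
This is the \emph{minrank} of Haemers~\cite{Hae79}, for the directed graph on
$S$ whose arcs are the off-diagonal positions that are not hidden. It is also
the optimal length of a scalar linear index code for that graph~\cite{BBJK11}.

Our lower bounds concern \emph{algebraic algorithms} over an infinite field.
For fixed $n,P,S$, such an algorithm is a finite computation tree, which
performs field operations on the inputs and on constants, and branches on zero
tests~\cite{BCS97}. A \emph{randomized} algorithm is a probability
distribution on finitely many trees; this covers drawing random elements from
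a finite subset of $\F$. It must succeed with probability at least $2/3$ on
each valid input. Its \emph{cost} is the largest number of multiplications and
divisions on a path, where additions, multiplications by constants and tests
are free. In our upper bounds, \emph{time} counts all field operations.

\subsection{General outline and main results}

\emph{General notations.}
Let $\R(a,b,c)$ be the bilinear rank of the product of an $a\times b$ matrix
by a $b\times c$ matrix, and let $\omega$ be the exponent of matrix
multiplication over $\F$. The function $\R$ is symmetric,
$\R(n,n,r)\ge n^2$, and $\R(n,n,n)\ge n^\omega$. For fixed $\beta\in[0,1]$,
both the rank and the time of a product with dimensions
$n,n,\lceil n^\beta\rceil$, in any order, are $n^{\omega(\beta)+o(1)}$, where
$2=\omega(0)\le\omega(\beta)\le\omega(1)=\omega$; see~\cite{BCS97,LR83}. Our
statements hold whatever these exponents are. The lower bounds are of course
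polynomially larger than $n^2$ only when the relevant exponent exceeds~$2$.
The notation $\tilde O$ hides factors $(\log n)^{O(1)}$. We write $M_{i*}$ and
$M_{*j}$ for the rows and columns of a matrix $M$.\medskip

\emph{Algorithms.}
In Section~\ref{sec:upper} we solve the pivot recovery problem over any field,
deterministically, in time $n^{\omega(\beta)+o(1)}$, given a fitting matrix of
rank $O(n^\beta)$ (Theorem~\ref{thm:pivot}). When $P$ consists of
$O(n^\beta)$ diagonal blocks, errors in any $k$ rows of $U$ and of these
blocks can be corrected by a Monte Carlo algorithm in additional time
$\softoh{kn^2}$ (Theorem~\ref{thm:rows}).\medskip

\emph{Lower bounds.}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:lower}, is the
converse. If $\F$ is infinite and each row indexed by $S$ has $\Omega(n)$
hidden positions, then every randomized algebraic algorithm for pivot recovery
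has cost
\[
  \Omega\bigl(\R(n,n,\mu(P,S))\bigr).
\]
Some hypothesis of this kind is needed: a pivot whose row of $L$ is fully
revealed is given by one dot product.

With no entry of $L$, correcting $n$ errors in $U$ thus costs
$\Omega(n^\omega)$, as much as factoring $A$, whereas $\softoh{n^2}$ suffices
with both factors. With $n^{2-\beta}$ entries of $L$, for $0<\beta\le1$, the
best exponent for correcting the pivots is exactly $\omega(\beta)$, and
diagonal blocks attain it (Corollary~\ref{cor:tradeoff}). The positions of the
entries matter a great deal. One pattern with $1\%$ of $L$ allows time
$O(n^2)$, while another with $99\%$ of $L$ still forces
$\Omega(n^\omega)$.\medskip

\emph{Detection.}
In Section~\ref{sec:detect} we prove the same lower bound, divided by
$\log n$, for merely detecting a single wrong pivot. Here we assume that the
algorithm also detects the error $\delta$ when it is run in
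$\F[\delta]/(\delta^2)$, as tests in the style of Freivalds do. Running it
modulo $\delta^{d+1}$ instead loses a factor $d^2$, in characteristic zero or
larger than~$d$. We do not obtain a detection bound independent of $d$.\medskip

\emph{Earlier work.}
Correcting $n^{1+\beta}$ errors in a matrix product has exponent
$\omega(\beta)$~\cite{ABFK24,BGGW25}. There the errors are numerous enough to
hold the entries of a hard rectangular product. In our problem the same
exponent is reached with only $n^\beta$ unknown values, so the product has to
be found elsewhere.

We find it in the derivatives of the algorithm. This is the method by which
Baur and Strassen~\cite{BS83} showed that the determinant is as hard as matrix
multiplication. Related lower bounds are known for kernels and orthogonal
bases~\cite{BKL91}, for polynomials in determinantal ideals~\cite{And22}, and
for the deterministic verification of real matrix products~\cite{Che26}.
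Randomized algebraic tests are studied in~\cite{BKL93}. The new difficulty
here is that the algorithm receives $\Theta(n^2)$ correct entries of the
factorization along with $A$. Its output is prescribed only on a subvariety of
large codimension, so its gradient is far from determined. We show that the
minrank measures how much it can gain from this freedom.

Finally, Dumas, Lucas and Pernet~\cite{DLP17} certify that two matrices differ
by a triangular factor without sending that factor. Their protocol needs a
linear number of rounds of interaction with the server, while our client
works alone.

\section{Correction from a partial lower factor}\label{sec:upper}

Both algorithms of this section rest on the checksum identity of Huang and
Abraham~\cite{HA84}: for any matrix $Y$, we have $YA=(YL)U$. The client can
thus compute $YL$ by forward substitution, without knowing $L$. We choose $Y$
so that the result can be compared with the revealed entries.

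\subsection{Recovering the pivots}

Step $j$ of the substitution produces the vector $U_{jj}\,YL_{*j}$. To extract
$U_{jj}$ from it, we need a combination of the rows of $Y$ that avoids the
hidden entries of $L_{*j}$. A single $Y$ must serve for all $j\in S$, which is
an index coding problem. Algorithm~\ref{alg:pivot} derives $Y$ from a fitting
matrix. Its first loop ensures that no combination vanishes by accident.

\begin{algorithm}[htb]
\caption{\texttt{PivotEC}$(A,U,L_P,S,W)$}\label{alg:pivot}
\begin{algorithmic}[1]
\Require $A=LU$ has GRP; the pivots $U_{jj}$, $j\in S$, are missing
\Require $W=V\tr H$ fits $P$, with $V,H\in\F^{\mu\times S}$
\Ensure the missing pivots are filled in
\For{$j\in S$ in decreasing order}
  \State $\sigma\gets\sum_{i\in S,\ (i,j)\in P}\lambda_iW_{ij}L_{ij}$
  \State $\lambda_j\gets1$ if $\sigma=0$, and $\lambda_j\gets0$ otherwise
  \State $\kappa_j\gets\sigma+\lambda_jW_{jj}$ \Comment{$\kappa_j\ne0$}
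\EndFor
\State Let $Y\in\F^{\mu\times n}$ have columns $\lambda_jV_{*j}$ for $j\in S$,
  and zero elsewhere
\State Compute $YA$
\For{$j=1,\dots,n$}
  \State\label{lin:subst} $v\gets(YA)_{*j}-\sum_{p<j}K_{*p}U_{pj}$
  \State \textbf{if} $j\in S$ \textbf{then}
    $U_{jj}\gets(H_{*j})\tr v/\kappa_j$
  \State $K_{*j}\gets v/U_{jj}$ \Comment{$K=YL$}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pivot}
Over any field, given a fitting matrix $W=V\tr H$ of rank $\mu$,
Algorithm~\ref{alg:pivot} solves the pivot recovery problem $(P,S)$ in time
$O(\mu n^2)$. If $\mu=O(n^\beta)$ with $\beta\in[0,1]$, it can be implemented
in time $n^{\omega(\beta)+o(1)}$.
\end{theorem}

\begin{proof}
Each $\kappa_j$ is nonzero, since $W_{jj}\neq0$. Suppose that
$K_{*p}=YL_{*p}$ for all $p<j$. Column $j$ of $YA=(YL)U$ then gives
$v=U_{jj}YL_{*j}$. For $j\in S$,
\[
  (H_{*j})\tr\,YL_{*j}=\sum_{i\in S}\lambda_iW_{ij}L_{ij}=\kappa_j,
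\]
because $L_{ij}=0$ for $i<j$, $L_{jj}=1$, and $W_{ij}=0$ at hidden positions.
So $U_{jj}$ and $K_{*j}$ are correct, and correctness follows by induction.
The bound $O(\mu n^2)$ is immediate.

For the second bound, organize step~\ref{lin:subst} by halving. Once the first
half of an interval of columns is finished, subtract its contribution from the
second half with one matrix product. This product uses a block of $U$ that
contains no pivot. At the level where the halves have size about $w$, there
are $O(n/w)$ products of dimensions $\mu,w,w$. Each splits into
$O((n/w)^\beta)$ products of dimensions $\lceil w^\beta\rceil,w,w$. For any
$\eta>0$ the level therefore takes time
\[
  O\bigl((n/w)^{1+\beta}\,w^{\omega(\beta)+\eta}\bigr)
  \subseteq O\bigl(n^{\omega(\beta)+\eta}\bigr),
\]
as $1+\beta\le2\le\omega(\beta)$. There are $O(\log n)$ levels. The product
$YA$ obeys the same bound, and the other steps take time $O(n^2)$.
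\end{proof}

The matrices $W,V,H$ depend only on $(P,S)$, and we regard them as part of the
algorithm. For the patterns that will turn out to be optimal, they are
explicit. Cut $\{1,\dots,n\}$ into $g$ intervals and reveal the corresponding
diagonal blocks of $L$. Then the block diagonal matrix whose blocks are filled
with ones fits $P$, so that $\mu(P,S)\le g$ for every $S$.

\subsection{Errors in arbitrary positions}

With diagonal blocks, the errors need not be confined to the pivots. Let $\cU$
be an upper triangular candidate for $U$. Let $\cL$ be a unit lower
triangular, block diagonal candidate for the $g$ diagonal blocks of $L$. Row
$i$ is \emph{wrong} if $\cL_{i*}$ or $\cU_{i*}$ contains an error. A zero
pivot of $\cU$ is certainly an error, so we replace it by $1$ and assume that
$\cU$ is invertible.

For $i$ in the interval $I$, let $\rho_i$ be row $i$ of $A\cU^{-1}-\cL$,
restricted to the columns $j\ge\min I$. Given a vector $y\in\F^n$ and
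$q\in I$, put
\[
  s_q=\sum_{i\in I,\ i\le q}y_i\rho_i .
\]
Any one $s_q$ can be computed in time $O(n^2)$ by a triangular solve.

\begin{algorithm}[htb]
\caption{\texttt{BlockEC}$(A,\cL,\cU)$}\label{alg:rows}
\begin{algorithmic}[1]
\Require $A$ has GRP; $\cL$ has $g$ diagonal blocks; $\cU$ is invertible
\Ensure $\cL$ and $\cU$ are correct, with probability at least $1-1/n$
\State Draw $y_1,\dots,y_n$ from a set of $n^3$ elements, extending $\F$ if
  needed
\State Let $Y\in\F^{g\times n}$ have one row $\sum_{i\in I}y_ie_i\tr$ for each
  interval $I$
\State $K\gets YA\,\cU^{-1}$
\While{$s_{\max I}\ne0$ for some $I$} \Comment{computed from $K-Y\cL$}
  \State In the first such $I$, find the least $p$ with $s_p\ne0$ by bisection
  \State Recompute row $p$ of $\cL$ and $\cU$ from $A_{p*}$ and the earlier
    rows of $\cU$
  \State\label{lin:update} $K\gets K-K_{*p}\,(u\,\cU^{-1})$
    \Comment{$u$ is the vector just added to $\cU_{p*}$}
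\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rows}
Over any field, if $g=O(n^\beta)$ with $\beta\in[0,1]$ and $k$ rows are wrong,
then with probability at least $1-1/n$ Algorithm~\ref{alg:rows} corrects $\cL$
and $\cU$ in time $n^{\omega(\beta)+o(1)}+\softoh{kn^2}$.
\end{theorem}

\begin{proof}
Write $M=A\cU^{-1}$, and suppose that the rows before $p$ are right. We claim
that row $p$ is right if and only if $\rho_p=0$. If it is right, then
$L_{p*}\cU=A_{p*}$, so $M_{p*}=L_{p*}$ and $\rho_p=0$. Conversely, $\rho_p=0$
gives
\[
  A_{p*}=\sum_{q<p}M_{pq}U_{q*}+\cU_{p*}.
\]
The first $p-1$ columns of this equation force $M_{pq}=L_{pq}$ for $q<p$.
Hence $\cU_{p*}=U_{p*}$, and $\cL_{p*}$ is right as well.

Consider the at most $n$ states obtained from the input by repairing the wrong
rows in increasing order, as long as one remains. These states do not depend
on $y$. In such a state, let $p\in I$ be the first wrong row. By the claim,
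$s_q=0$ for all $q<p$, and each $s_q$ with $p\le q\le\max I$ vanishes with
probability at most $n^{-3}$. With probability at least $1-1/n$, none of the
latter vanishes in any state. Each iteration then repairs the first wrong row,
and the loop stops after $k$ iterations.

Step~\ref{lin:update} preserves $K\cU=YA$, since the change of $\cU$ adds
$K_{*p}u$ to $K\cU$. The initial $K$ is computed as in
Theorem~\ref{thm:pivot}. Each iteration takes time $O(n^2\log n)$, and the
field extension contributes only logarithmic factors.
\end{proof}

\section{Lower bounds}\label{sec:lower}

From now on $\F$ is infinite, $\gamma\in(0,1]$ is a constant, $n$ is large
enough in terms of $\gamma$, and we assume that
\begin{equation}\label{eq:hyp}
  \text{every row $i\in S$ has at least $\gamma n$ hidden positions.}
\end{equation}
We set $\theta=\gamma/4$. All implied constants depend only on $\gamma$.

The proof has three steps. We first restrict the input to a family with three
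blocks. We then show that the derivatives of a correct algorithm on this
family contain a fitting matrix, and with it a constant fraction of a matrix
product. A constant number of copies of this fraction give the whole product.

\subsection{A hard family}

\begin{lemma}\label{lem:select}
There are two intervals $I_1,I_2$ of the same size $m=\Omega(n)$ and a set
$S'\subseteq S$, lying in this order from left to right, such that:
\begin{enumerate}
\item every row $i\in S'$ has at least $\theta m$ hidden positions in each of
  $I_1$ and $I_2$;
\item $\#S'\le\theta m/2$;
\item $\mu(P,S')=\Omega(\mu(P,S))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=\lceil10/\gamma\rceil$ and $m=\lceil n/q\rceil\le2n/q$. Cut
$\{1,\dots,n\}$ into at most $q$ intervals, all of size $m$ except possibly
the last. Call an interval rich for $i$ if it precedes the interval of $i$ and
contains at least $\theta m$ hidden positions of row $i$. A row with at most
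one rich interval has at most $2m+q\theta m\le0.9\gamma n$ hidden positions.
So every $i\in S$ has two rich intervals.

Group the elements of $S$ according to their first two rich intervals, and
split the groups into parts of size at most $\theta m/2$. This can be done
with $O(1)$ parts. The direct sum of fitting matrices for the parts is a
fitting matrix for $S$. Hence $\mu(P,S)$ is at most the sum of the minranks of
the parts, and we take for $S'$ a part of largest minrank.
\end{proof}

Let $L$ and $U$ agree with the identity matrix outside the rows and columns
$I_1\cup I_2\cup S'$, and be given on these by
\begin{equation}\label{eq:family}
L=\begin{bmatrix}I&&\\0&I&\\X&B&N\end{bmatrix},\quad
U=\begin{bmatrix}I&C&0\\&I&Z\\&&D\end{bmatrix},\quad
A=\begin{bmatrix}I&C&0\\0&I&Z\\A_1&A_2&A_3\end{bmatrix}.
\end{equation}
Here $N$ is unit lower triangular, $D$ is diagonal, and $X,B,N$ are zero at
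all revealed positions. The \emph{parameters} are the hidden entries of
$X,B,N$, the entries of $C$ and $Z$, and the pivots $D_j$, $j\in S'$. Every
choice with $D$ invertible is a valid instance, with $L_P=0$.

The only nonconstant data that an algorithm may see are
$x=(C,Z,A_1,A_2,A_3,\Delta)$, where $\Delta=(\Delta_j)_{j\in S'}$ holds
candidates for the pivots. Correct data are given by the polynomial map
\[
  \varphi(C,Z,X,B,N,D)=(C,\ Z,\ X,\ XC+B,\ BZ+ND,\ D).
\]

A \emph{check of cost $T$} is a rational function $f(x)$ with the following
properties. It is computed by a straight-line program of cost at most $T$,
none of whose divisors becomes identically zero when composed with $\varphi$.
Moreover, as rational functions of the parameters,
\[
  f\circ\varphi=0
  \qquad\text{and}\qquad
  \frac{\partial f}{\partial\Delta_j}\circ\varphi\ne0
  \quad\text{for all }j\in S'.
\]
We will bound the cost of checks, and then extract checks from algorithms.

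\subsection{Completing a partial matrix product}

The product contained in a check is incomplete in two ways: one operand is
confined to a subspace that we do not control, and only some outputs are
available. Neither restriction saves more than a constant factor.

\begin{lemma}\label{lem:complete}
Let $\mathsf{E}\subseteq\F^{r\times m}$ be a subspace of dimension at least
$\theta rm/2$. Mark at least $\theta m$ positions in each row of an
$r\times m$ matrix. Suppose that the bilinear map which sends
$(E,M)\in\mathsf{E}\times\F^{m\times m}$ to the marked entries of $EM$ has
rank at most $T$. Then $\R(r,m,m)=O(T)$.
\end{lemma}

\begin{proof}
Apply the map to $(E,MQ_\nu)$ for $\lceil1/\theta\rceil$ constant matrices
$Q_\nu$. For each $i$, this gives the products of row $i$ of $EM$ with at
least $m$ columns of the $Q_\nu$. For a generic choice of the $Q_\nu$, these
columns span $\F^m$ for every $i$. So the full product on
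$\mathsf{E}\times\F^{m\times m}$ has rank $O(T)$.

The same holds for each \emph{translate} $Q\mathsf{E}Q'$ with $Q,Q'$
invertible, because $(QEQ')M=Q\,(E\,(Q'M))$. It remains to show that $O(1)$
translates span $\F^{r\times m}$, since the first operand can then be split
linearly among them.

Over the algebraic closure of $\F$, take the closure of the set of translates
in the Grassmannian. This is a projective variety, on which the connected
solvable group of pairs ($Q$ upper triangular, $Q'$ lower triangular) acts. By
Borel's theorem, such an action has a fixed point
$\mathsf{E}_0$~\cite[Theorem~10.4]{Bor91}. As it is stable under diagonal
pairs, $\mathsf{E}_0$ is spanned by matrix units. As it is stable under
triangular pairs, the set of their positions is closed under moving up or
left.

This set contains the position
$(\lceil\theta r/4\rceil,\lceil\theta m/4\rceil)$. Otherwise it would be
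covered by fewer than $\theta r/4$ rows and fewer than $\theta m/4$ columns,
and would have fewer than $\theta rm/2$ elements. It therefore contains the
rectangle above and to the left of that position. So $\lceil4/\theta\rceil^2$
translates of $\mathsf{E}_0$ by permutation matrices span the whole space.

These subspaces all lie in the closure of the set of translates of
$\mathsf{E}$. Spanning is an open condition on tuples of subspaces, and the
invertible matrices over the infinite field $\F$ are Zariski dense. Hence
equally many translates of $\mathsf{E}$, defined over $\F$, span
$\F^{r\times m}$.
\end{proof}

\subsection{The cost of a check}

We use two classical facts. The first is the theorem of Baur and
Strassen~\cite{BS83}: a straight-line program of cost $T$ for $f$ yields one
of cost at most $3T$ for all first partial derivatives of $f$, with no new
divisors.

The second is due to Strassen~\cite{Str73}. Suppose that a program of cost $T$
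is run on affine functions of some variables, and that its divisors do not
vanish at the origin. Then the quadratic parts of all the power series that it
computes lie in the span of $T$ products of linear forms. Indeed, writing
subscripts for homogeneous parts, $w=uv$ has $w_2=u_1v_1+u_0v_2+v_0u_2$, and
$w=u/v$ has $w_2=(u_2-w_0v_2-w_1v_1)/v_0$. Each operation adds one product to
the span.

\begin{lemma}\label{lem:check}
If there is a check of cost $T$, then $\R(n,n,\mu(P,S))=O(T)$.
\end{lemma}

\begin{proof}
For $a=1,2,3$, let $G_a$ be the matrix of partial derivatives of $f$ with
respect to the entries of $A_a$, composed with $\varphi$. Differentiating
$f\circ\varphi=0$ with respect to the hidden entries of $X$, $B$ and $N$ gives
\begin{align}
  G_1+G_2C\tr&=0&&\text{at the hidden positions of }S'\times I_1,
    \label{eq:g1}\\
  G_2+G_3Z\tr&=0&&\text{at the hidden positions of }S'\times I_2,
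    \label{eq:g2}\\
  G_3&=0&&\text{at the hidden positions of }S'\times S',\label{eq:g3}
\end{align}
where we cancelled a factor $D_j$ in the last equation. Differentiating with
respect to $D_j$ gives
$\sum_i(G_3)_{ij}N_{ij}=-(\partial f/\partial\Delta_j)\circ\varphi$. Off the
diagonal, $N$ is supported on the hidden positions. So by~\eqref{eq:g3},
\begin{equation}\label{eq:diag}
  (G_3)_{jj}=-\frac{\partial f}{\partial\Delta_j}\circ\varphi\ne0 .
\end{equation}

\emph{A fitting matrix.}
Choose values of the parameters in $\F$ at which all divisors of the program
and all functions~\eqref{eq:diag} are defined and nonzero. The value $W$ of
$G_3$ at this point fits $P$. Let $r=\mu(P,S')$, and pick a set
$J\subseteq S'$ of $r$ linearly independent rows of $W$.

Keep $X,B,N,D$ at their chosen values. Put $C=C_0+\dot C$ and $Z=Z_0+\dot Z$,
where $C_0,Z_0$ are the chosen values and $\dot C,\dot Z$ are matrices of
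indeterminates. Since $L$ is now constant, all inputs $x$ are affine in
$(\dot C,\dot Z)$. The $G_a$ become power series. Let
$\Phi(\dot Z)\in\F^{J\times I_2}$ consist of the terms of the rows $J$ of
$G_2$ that have degree one in $\dot Z$ and degree zero in $\dot C$. Let
$\mathsf{E}$ be the image of the linear map $\Phi$.

\emph{The image is large.}
For $i\in J$, let $\mathsf{H}_i\subseteq\F^{I_2}$ be spanned by the rows of
$Z_0\tr$ and by the unit vectors of the revealed positions of row $i$. By
Lemma~\ref{lem:select},
\[
  \dim\mathsf{H}_i\le\#S'+(1-\theta)m\le(1-\theta/2)m.
\]
The terms of~\eqref{eq:g2} that are linear in $\dot Z$ and free of $\dot C$
give
\[
  \Phi(\dot Z)_{i*}\equiv-(W\dot Z\tr)_{i*}\pmod{\mathsf{H}_i}.
\]
As $\dot Z$ varies, the rows $J$ of $W\dot Z\tr$ take all values in
$\F^{J\times I_2}$. So $\mathsf{E}$ maps onto
$\bigoplus_{i\in J}\F^{I_2}/\mathsf{H}_i$, and
$\dim\mathsf{E}\ge\theta rm/2$.

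\emph{The product is cheap.}
Take the terms of~\eqref{eq:g1} that are bilinear in $(\dot C,\dot Z)$. At the
hidden positions of $J\times I_1$, they say that $\Phi(\dot Z)\,\dot C\tr$ is
the bilinear part of $-(G_1+G_2C_0\tr)$. The entries of the latter matrix are
constant linear combinations of derivatives of $f$, so they are computed at
cost $3T$. Their quadratic parts lie in the span of $3T$ products of linear
forms in $(\dot C,\dot Z)$. The bilinear part of each such product has rank at
most two.

Composing with a linear right inverse of $\Phi$ on $\mathsf{E}$, we see that
the hidden entries of $E\dot C\tr$, for $E\in\mathsf{E}$, form a bilinear map
of rank at most $6T$. Each row has at least $\theta m$ such entries, so
Lemma~\ref{lem:complete} gives $\R(r,m,m)=O(T)$. Finally $m=\Omega(n)$ and
$r=\Omega(\mu(P,S))$, and we conclude by block multiplication.
\end{proof}

\subsection{The complexity of pivot recovery}

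\begin{theorem}\label{thm:main}
Let $\F$ be infinite and let $(P,S)$ satisfy~\eqref{eq:hyp}. Every randomized
algebraic algorithm for the pivot recovery problem $(P,S)$ has cost
$\Omega(\R(n,n,\mu(P,S)))$. This remains true if, from the same input, it only
has to output $\det A$.
\end{theorem}

\begin{proof}
The pivots give the determinant with $n$ more multiplications, which is
negligible against $\R(n,n,\mu(P,S))\ge n^2$. So consider an algorithm of cost
$T$ for the determinant.

For each choice of parameters in $\F$ with $D$ invertible, some path in some
tree is followed and outputs $\det A=\prod_jD_j$. These choices are Zariski
dense in an affine space, and there are finitely many paths. Hence one path
has this property on a dense set.

Read this path as a straight-line program, with output $f_0(x)$. Its divisors
do not vanish on the dense set, and $f_0\circ\varphi=\prod_jD_j$ identically.
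The function $f_0$ does not involve $\Delta$, which is not part of the input.
Thus $f_0-\prod_j\Delta_j$ is a check of cost $T+n$, and
Lemma~\ref{lem:check} applies.
\end{proof}

Together with Theorem~\ref{thm:pivot}, this shows that under~\eqref{eq:hyp}
pivot recovery has complexity $n^{\omega(\beta)+o(1)}$ whenever
$\mu(P,S)=\Theta(n^\beta)$. We can now say how much of $L$ is needed.

\begin{corollary}\label{cor:tradeoff}
Consider randomized algebraic algorithms over an infinite field.
\begin{enumerate}
\item With no entry of $L$, recovering the last $k\le n/2$ pivots costs
  $\Omega(\R(n,n,k))$. Recovering all pivots costs $\Omega(n^\omega)$.
\item For every pattern with at most $h\le n^2/16$ positions, recovering all
  pivots costs $\Omega(\R(n,n,\lceil n^2/(n+h)\rceil))$.
\item For $0<\beta\le1$, the least complexity of recovering all pivots, over
  all patterns with at most $n^{2-\beta}$ positions, is
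  $n^{\omega(\beta)+o(1)}$. Diagonal blocks attain it.
\end{enumerate}
\end{corollary}

\begin{proof}
If no position in $S\times S$ is revealed, then every fitting matrix is upper
triangular and invertible, so $\mu(P,S)=\#S$. This gives~(1), with
$\gamma=1/2$.

For~(2), each row $i\ge n/2+1$ has at least $n/2$ positions to the left of the
diagonal. At most $4h/n\le n/4$ of these rows have more than $n/4$ revealed
positions. So a set $S_0$ of at least $n/5$ rows satisfies~\eqref{eq:hyp} with
$\gamma=1/4$. View $P$ as a graph on $S_0$. By Tur\'an's theorem, a graph with
$v$ vertices and at most $h$ edges has an independent set of size at least
$v^2/(2h+v)$. Such a set $S$ has $\mu(P,S)=\#S=\Omega(n^2/(n+h))$, and
Theorem~\ref{thm:main} applies.

The lower bound in~(3) follows from~(2). For the upper bound, diagonal blocks
of size $\lfloor n^{1-\beta}\rfloor$ reveal at most $n^{2-\beta}$ entries and
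have minrank $O(n^\beta)$.
\end{proof}

In particular, $n^{2-\beta}$ entries of $L$ allow essentially quadratic time
exactly when $\omega(\beta)=2$. This is known for
$\beta\le0.321$~\cite{VXXZ24}, so $n^{1.68}$ well placed entries are enough.

\begin{remark}
Revealing $100$ equal diagonal blocks discloses about $1\%$ of $L$, and all
pivots can then be recovered in time $O(n^2)$. Now reveal every position
except those with $i\equiv j\pmod{100}$, that is, about $99\%$ of $L$. The
multiples of $100$ larger than $n/2$ form a set $S$ that
satisfies~\eqref{eq:hyp} and has $\mu(P,S)=\#S=\Omega(n)$. Recovering the
pivots then costs $\Omega(n^\omega)$.
\end{remark}

\begin{remark}
Correcting $L$ without $U$ is equally hard. Take the family~\eqref{eq:family}
for $P=\emptyset$ and $S=\{i:i\ge n/2+1\}$. The unit lower factor of $A\tr$ is
made of $C\tr$, $Z\tr$ and constants. After each index $j\in S'$, insert in
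$A\tr$ a new index $j'$, with row $(e_j+e_{j'})\tr$ and column $e_{j'}$. The
new matrix has GRP. Its lower factor acquires the entries $1/D_j$ in the
positions $(j',j)$, and no other nonzero entry below the diagonal. The proof
of Theorem~\ref{thm:main} uses only inputs from the family, so recovering
these at most $n$ entries costs $\Omega(n^\omega)$.
\end{remark}

\section{Detecting a single error}\label{sec:detect}

One wrong pivot at a known position can be repaired in time $O(n^2)$ without
any entry of $L$, by Theorem~\ref{thm:pivot}. We now show, under an additional
assumption on the algorithm, that deciding whether there is such a pivot in
$S$ is almost as hard as recovering all pivots of $S$.

A \emph{detector} for $(P,S)$ is a randomized algebraic algorithm that accepts
$(A,U,L_P)$ with probability at least $2/3$, for every invertible $A$ over
$\F$ with GRP. It has \emph{order at most $d$} if, for every such $A$ and
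every $j\in S$, it rejects
\[
  (A,\ U+\delta\,e_je_j\tr,\ L_P)
\]
with probability at least $2/3$ when it is run in the ring
$\F[\delta]/(\delta^{d+1})$. A division by a non-unit counts as a rejection.

A detector that is valid over the dual numbers has order one. An example is to
run Algorithm~\ref{alg:pivot} and compare its output with the given pivots.
Testing a sum of squares of such differences would give order two.

\begin{theorem}\label{thm:detect}
Let $\F$ be infinite, of characteristic zero or larger than $d$, and let
$(P,S)$ satisfy~\eqref{eq:hyp}. Every detector of order at most $d$ has cost
\[
  \Omega\left(\frac{\R(n,n,\mu(P,S))}{d^2\log n}\right).
\]
In particular, with no entry of $L$ and any pivot allowed to be wrong, a
detector of order one has cost $\Omega(n^\omega/\log n)$.
\end{theorem}

\begin{proof}
Let $T$ be the cost of the detector. By Lemma~\ref{lem:check}, it suffices to
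build a check of cost $O(d^2T\log n)$.

\emph{Collecting tests.}
Let $\mathsf{K}$ be the field of rational functions in the parameters. Run
each of the finitely many trees on the input $\varphi$, over $\mathsf{K}$.
Choose parameter values in $\F$, with $D$ invertible, at which all nonzero
elements of $\mathsf{K}$ met in these runs are defined and nonzero. On the
resulting input $x_0$, every tree follows the same path as on $\varphi$.

Fix $j\in S'$. With probability at least $1/3$, a random tree accepts $x_0$
and rejects it once $\delta$ is added to $\Delta_j$. As long as the two runs
follow the same path, the values of the first are the constant terms of the
values of the second. So the second run meets no non-unit divisor there, and
nonzero values remain nonzero. The runs must therefore part at a test of a
quantity $u(x)$ that is zero in the first run and nonzero modulo
$\delta^{d+1}$ in the second. By the choice of $x_0$, we have
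$u\circ\varphi=0$.

By the union bound, some $O(\log n)$ trees supply such a quantity for every
$j\in S'$. Let $f_0$ be a generic $\F$-linear combination of these quantities;
it has cost $O(T\log n)$. Add indeterminates $\tau=(\tau_j)_{j\in S'}$ to
$\Delta$, and expand
\[
  g(\tau)=f_0(\varphi+\tau)\in\mathsf{K}[[\tau]].
\]
Then $g(0)=0$, and for each $j$ some power $\tau_j^e$ with $1\le e\le d$
occurs in $g$.

\emph{Lowering the order.}
Put $S_1=S'$. While $S_a$ is nonempty, set the variables outside $S_a$ to zero
in $g$, and let $g_a$ be the nonzero homogeneous part of least degree $d_a$ of
the result. We have $1\le d_a\le d$. Obtain $S_{a+1}$ from $S_a$ by removing
the indices of the variables that occur in $g_a$. This annihilates $g_a$, so
the degrees $d_a$ increase strictly. The process thus ends after at most $d$
steps, and every variable occurs in some $g_a$.

For a generic constant vector $t$ supported on $S_a$, let $f_a(x)$ be the
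coefficient of $z^{d_a-1}$ in $f_0$ after substituting $\Delta+zt$ for
$\Delta$. Then
\[
  f_a\circ\varphi=0,\qquad
  \frac{\partial f_a}{\partial\Delta_j}\circ\varphi
  =\frac{\partial g_a}{\partial\tau_j}(t)\quad(j\in S_a).
\]
By the assumption on the characteristic, the right-hand side is nonzero
whenever $\tau_j$ occurs in $g_a$. A generic linear combination of the $f_a$
is therefore a check.

To compute $f_a$, run the program for $f_0$ on series truncated at $z^{d_a}$.
A product of such series costs $O(d)$ by evaluation and interpolation. So does
a quotient, by Newton iteration, which divides only by the constant term. The
total cost is $O(d^2T\log n)$.
\end{proof}

\begin{remark}\label{rem:limit}
High orders of vanishing are often removed by passing to approximate
computations. Here that route meets an obstacle. Let
$y=(\epsilon,\epsilon^2,\dots,\epsilon^n)$ and $v=yA\,\cU^{-1}$, which takes
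$O(n^2)$ operations in $\F(\epsilon)$. If $\cU=U$, then $\epsilon^{-j}v_j$
equals $1$ at $\epsilon=0$ for every $j$. If only the pivot $j$ is wrong, then
column $j$ of $A\,\cU^{-1}$ is $(U_{jj}/\cU_{jj})L_{*j}$, and
$\epsilon^{-j}v_j$ equals $U_{jj}/\cU_{jj}\neq1$ at $\epsilon=0$. So an
algorithm that could take limits at unit cost would detect a wrong pivot in
quadratic time.
\end{remark}

\begin{remark}
The inverse of $U$ behaves quite differently. An upper triangular matrix
$\mathcal{R}$ equals $U^{-1}$ if and only if $A\mathcal{R}$ is unit lower
triangular. This can be tested by evaluating
$\sum_{i\le j}u_iv_j(A\mathcal{R}-I)_{ij}$ at random vectors $u,v$. Using the
partial sums $\sum_{i\le j}u_iA_{i*}$, the test takes time $O(n^2)$ and needs
no entry of~$L$.
\end{remark}

\section{Conclusion}

For algebraic algorithms over infinite fields, the second factor is what makes
fast correction of an LU factorization possible. When each row with a doubtful
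pivot lacks a linear number of entries of $L$, the value of the remaining
entries is measured by a minrank. We leave three questions open.
\begin{itemize}
\item Can the dependence on $d$ be removed from Theorem~\ref{thm:detect}?
  Remark~\ref{rem:limit} shows that a proof would have to distinguish exact
  from approximate computation.
\item What is the complexity of correcting $k$ errors in arbitrary positions
  of $U$, given diagonal blocks of $L$? The term $kn^2$ in
  Theorem~\ref{thm:rows} makes no use of fast matrix multiplication.
\item Suppose that an untrusted server may send, along with $U$, any $h$ field
  elements instead of $h$ entries of $L$. Can $U$ then be verified
  substantially faster, without interaction?
\end{itemize}

\end{document}
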